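# TAIL THRESHOLDS FOR THE CRAMÉR–WOLD THEOREM IN INFINITE-DIMENSIONAL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^d$, a family of one-dimensional projections that determines the compactly supported probability measures also determines all those satisfying the Carleman condition. We prove that, in an infinite-dimensional separable Hilbert space, no implication of this kind holds. Tails being compared up to dilation and a constant factor, we construct, for any prescribed tail, two mutually singular measures with that tail whose common projections determine every measure whose tail does not dominate it. Thus distinct tail classes always have distinct determining sets. We also obtain a set of directions that determines all compactly supported measures and all gaussian measures, but not all measures of bounded support, and we give an application to goodness-of-fit tests.

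2020 *Mathematics Subject Classification.* Primary 60B11; Secondary 28C20, 60E10, 62H15.

*Key words and phrases.* Cramér–Wold theorem, projections, Hilbert spaces, tails, strong determination.

## 1. Introduction

Let $P$ be a Borel probability measure on a separable Hilbert space $\mathcal H$. By the theorem of Cramér and Wold [4], $P$ can be recovered from its projections onto all lines. Fewer lines suffice if $P$ is known to have light tails. The subject of this paper is how the lines that are needed depend on the assumption made about the tails.

When $\mathcal H=\mathbb R^d$, the dependence is remarkably weak. Extending the planar results of Rényi [13] and Gilbert [9], Cuesta-Albertos, Fraiman and Ransford [5, Theorem 3.1] showed that a measure satisfying the Carleman condition is determined by any set of lines not lying in a projective hypersurface. They also showed that the lines in a hypersurface fail to determine even the compactly supported measures [5, Theorem 3.5]. So one and the same condition is necessary and sufficient for compactly supported, subgaussian, exponentially integrable and Carleman measures. Later work in $\mathbb R^d$ has treated special families of measures [8, 10], weak convergence [3] and stability [2].

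When $\dim\mathcal H=\infty$, a Carleman measure is still determined by a set of directions of positive measure for a non-degenerate gaussian law, or by infinitely many hyperplanes [5, Theorems 4.1 and 4.2]. A Banach-space version of the first result appears in [7]. These are sufficient conditions, and it is natural to look for a necessary and sufficient one having the same range of validity as the hypersurface condition.

We show that there is none. In fact, for any two tail classes $\mathcal C\not\subset\mathcal D$, some set of lines determines $\mathcal D$ but not $\mathcal C$. This holds on both sides of the Carleman condition, and no regularity of the tails is required. To our knowledge, it was not previously known whether any two tail classes satisfying the Carleman condition can be separated in this way.

The definitions are given in §2. In §3 we state the main theorem, derive its consequences, and reduce it to a quantitative statement. The construction occupies §4 and §5. In §6 we apply the result to tests of Kolmogorov–Smirnov type.

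## 2. Preliminaries

From now on, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space, and all measures are Borel. The characteristic function of a complex measure $\sigma$ is
$$\phi_\sigma(x):=\int e^{i\langle x,\xi\rangle}\,d\sigma(\xi)\qquad(x\in\mathcal H).$$
It is continuous, and it determines $\sigma$. We write $\|\sigma\|:=|\sigma|(\mathcal H)$.

For a closed subspace $L$, let $\pi_L$ be the orthogonal projection onto $L$, and let $P_L$ be the image of a probability measure $P$ under $\pi_L$. A *cone* is a union of lines through the origin. Following [5], put
$$\mathcal E(P,Q):=\{x\in\mathcal H: P_{\mathbb Rx}=Q_{\mathbb Rx}\}.$$
This is a closed cone, and a cone $E$ is contained in it if and only if $\phi_P=\phi_Q$ on $E$ [5, §2]. In particular, $L\subset\mathcal E(P,Q)$ implies $P_L=Q_L$.

A cone $E$ *determines* a class $\mathcal C$ of probability measures if $E\subset\mathcal E(P,Q)$ implies $P=Q$ whenever $P,Q\in\mathcal C$. It *strongly determines* $\mathcal C$ if the same is true whenever $P\in\mathcal C$ and $Q$ is arbitrary. The latter terminology comes from [1].

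The *tail* of $P$ is $T_P(r):=P\{\|\xi\|>r\}$. We write $P\preceq Q$ if there is a constant $C\ge1$ such that
$$T_P(Cr)\le C\,T_Q(r)\qquad\text{for all sufficiently large }r.$$
A *tail class* is a non-empty class $\mathcal C$ of probability measures such that $P\preceq Q\in\mathcal C$ implies $P\in\mathcal C$. If $P\preceq Q$, then, after enlarging $C$, we have
$$\int f(\|\xi\|/C)\,dP\le f(C)+C\int f(\|\xi\|)\,dQ$$
for every continuous increasing $f\ge0$. Hence each of the following conditions defines a tail class:

- $P$ has bounded support;
- $\int\exp(c\|\xi\|^a)\,dP<\infty$ for some $c>0$, where $a>0$ is fixed;
- the *Carleman condition*: $m_n:=\int\|\xi\|^n\,dP<\infty$ for all $n$, and $\sum_{n\ge1}m_n^{-1/n}=\infty$;
- $\int\|\xi\|^a\,dP<\infty$, where $a>0$ is fixed.

The first of these is the smallest tail class. The class of all probability measures is the largest.

We shall need a discrete form of the identity principle. Write $\Delta v(l):=v(l+1)-v(l)$.

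**Lemma 2.1.** *Given $K,\epsilon>0$, there is an integer $J\ge1$ with the following property. Let $N\ge4J$ be even, and let $v:\{0,\dots,N\}\to\mathbb C$. Assume that:*

- $|\Delta^jv(l)|\le K^j\binom{N-l}{j}^{-1}$ *whenever $j,l\ge0$ and $l+j\le N$;*
- $|N^j\Delta^jv(N/2)|\le1/J$ *for $0\le j\le J$.*

*Then $|v(0)|\le\epsilon$.*

*Proof.* Suppose that there is a counterexample $(N,v)$ for every $J$. For $j\le J$, let $f_{J,j}$ be the piecewise linear function on $[0,1/2]$ with value $N^j\Delta^jv(l)$ at $l/N$. If $l\le N/2$ and $j\le J$, then $\binom{N-l}{j}\ge(N/4)^j/j!$, so $|f_{J,j}|\le j!\,(4K)^j$. Moreover,
$$f_{J,j}(t)-f_{J,j}(0)=\int_0^t f_{J,j+1}\bigl(\lfloor Ns\rfloor/N\bigr)\,ds\qquad(j<J).$$
By the Arzelà–Ascoli theorem and a diagonal argument, there is a subsequence along which $f_{J,j}$ converges uniformly to some $f_j$, for every $j$. Then $f_j'=f_{j+1}$ and $|f_0^{(j)}|\le j!\,(4K)^j$, so $f_0$ is real-analytic on $[0,1/2]$. It vanishes to infinite order at $1/2$, and is therefore zero. This contradicts $|f_0(0)|\ge\epsilon$. □

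## 3. Cones with a prescribed tail threshold

Here is the main result.

**Theorem 3.1.** *Let $P_*$ be any probability measure on the infinite-dimensional separable Hilbert space $\mathcal H$. Then there exist mutually singular probability measures $P,Q$ on $\mathcal H$ such that:*

(a) *$P\preceq P_*$ and $Q\preceq P_*$;*

(b) *if $P',Q'$ are distinct probability measures with $\mathcal E(P',Q')\supset\mathcal E(P,Q)$, then $P_*\preceq P'$, and $P'$ is neither compactly supported nor gaussian.*

*Remarks.* (i) Part (b) applies to the pair $P,Q$ itself. So their tails are equivalent to that of $P_*$, and are the lightest possible for two distinct measures that agree on the cone $\mathcal E(P,Q)$.

(ii) No moment assumption is made on $P_*$, $P'$ or $Q'$. The lower bound on the tail of $P'$ holds at all large radii, not merely along a sequence.

(iii) In $\mathbb R^d$, the statement is false for every $P_*$ satisfying the Carleman condition. Indeed, (a) then forces $\mathcal E(P,Q)$ into a projective hypersurface, and [5, Theorem 3.5] supplies a compactly supported pair $P',Q'$.

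(iv) If $P_*$ satisfies the Carleman condition, then, by [5, Theorems 4.1 and 4.2], the cone $\mathcal E(P,Q)$ is null for every non-degenerate gaussian measure and contains only finitely many hyperplanes. The uniqueness in (b) is thus not covered by either of those theorems.

We deduce the theorem from the following statement, whose proof is completed in §5.

**Theorem 3.2.** *Let $1\le R_1\le R_2\le\cdots$. Then there exist mutually singular probability measures $P,Q$ on $\mathcal H$, interchanged by the map $\xi\mapsto-\xi$, such that:*

(a) *$T_P(4R_m)\le C2^{-m}$ for some constant $C$ and all $m\ge1$;*

(b) *if $P',Q'$ are distinct probability measures with $\mathcal E(P',Q')\supset\mathcal E(P,Q)$, then there exist $c>0$ and pairwise orthogonal finite-dimensional subspaces $(L_m)_{m\ge1}$ such that*
$$P'\{\|\pi_{L_m}\xi\|>cR_m\}\ge c\,2^{-m}\qquad\text{for all large }m.\tag{1}$$

*Proof of Theorem 3.1.* Apply Theorem 3.2 with
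$$R_m:=\min\{r\ge1:T_{P_*}(r)\le2^{-m}\},$$
and let $P',Q'$ be as in (b). Note that $T_Q=T_P$. If $P_*$ has bounded support, then $(R_m)$ is bounded, so $P$ has bounded support, and $P\preceq P_*\preceq P'$ trivially. Otherwise $R_m\to\infty$. Given a large $r$, choose $m$ with $R_m\le r<R_{m+1}$. Then $2^{-m-1}<T_{P_*}(r)\le2^{-m}$, so
$$T_P(4r)\le2C\,T_{P_*}(r)\qquad\text{and}\qquad T_{P'}(cr)\ge T_{P'}(cR_{m+1})\ge\tfrac c2\,T_{P_*}(r).$$
Again $P\preceq P_*\preceq P'$.

Since $\pi_{L_m}\xi\to0$ uniformly on compact sets, (1) shows that $P'$ is not compactly supported.

Suppose that $P'$ is gaussian, and put $t_m:=\int\|\pi_{L_m}\xi\|^2\,dP'$. Then $\sum_mt_m\le\int\|\xi\|^2\,dP'<\infty$, and $t_m>0$ for large $m$. A real gaussian variable $Y$ with $\mathbb EY^2=1$, centered or not, satisfies $\mathbb Ee^{Y^2/4}\le\sqrt2\,e^{1/4}<2$. Taking coordinates in $L_m$ and using the convexity of the exponential, we get
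$$\int\exp\bigl(\|\pi_{L_m}\xi\|^2/(4t_m)\bigr)\,dP'\le2.$$
So (1) gives $c2^{-m}\le2\exp(-c^2/(4t_m))$. Hence $\liminf_m mt_m>0$, contradicting the summability of $(t_m)$. □

**Corollary 3.3.** *Let $\mathcal C,\mathcal D$ be tail classes on $\mathcal H$. The following are equivalent:*

(a) *$\mathcal C\subset\mathcal D$;*

(b) *every cone that determines $\mathcal D$ determines $\mathcal C$;*

(c) *every cone that strongly determines $\mathcal D$ strongly determines $\mathcal C$;*

(d) *every closed cone that strongly determines $\mathcal D$ determines $\mathcal C$.*

*Proof.* Clearly (a) implies (b) and (c), and each of these implies (d). If (a) fails, apply Theorem 3.1 with $P_*\in\mathcal C\setminus\mathcal D$. Then $P,Q\in\mathcal C$, so $\mathcal E(P,Q)$ does not determine $\mathcal C$. It does strongly determine $\mathcal D$, because no $P'\in\mathcal D$ satisfies $P_*\preceq P'$. □

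In particular, no condition on a cone, algebraic or otherwise, can be necessary and sufficient for two different tail classes.

**Example 3.4.** *Let $a>0$. For each row of the table, there is a closed cone in $\mathcal H$ that strongly determines the class on the left, but does not determine the class on the right.*

| Strongly determined | Not determined |
|---|---|
| compactly supported or gaussian | bounded support |
| $\int e^{c\Vert\xi\Vert^a}dP<\infty$ for every $c>0$ | $\int e^{c\Vert\xi\Vert^a}dP<\infty$ for some $c>0$ |
| $\int e^{c\Vert\xi\Vert}dP<\infty$ for some $c>0$ | Carleman condition |
| finite moment of order $a$ | finite moments of all orders less than $a$ |

*Proof.* For the first row, take $P_*=\delta_0$ in Theorem 3.1. In each of the other rows, the two entries are tail classes and the first is strictly contained in the second, so Corollary 3.3 applies. □

*Remark.* The hypersurface condition in $\mathbb R^d$ also characterizes the sets of directions whose ridge functions $f(\langle x,\cdot\rangle)$ span a dense subspace of $C(K)$ for all compact $K$ [11, 16]; for ridge functions on normed spaces, see [15]. By duality, the bounded continuous ridge functions with directions in the cone of the first row span a dense subspace of $C(K)$ for every compact $K\subset\mathcal H$. Yet their span is not dense in $L^1(P+Q)$, although $P+Q$ has bounded support.

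## 4. Chains and cells

Fix the sequence $(R_m)$ of Theorem 3.2. We realize $\mathcal H$ as $\ell^2(I;\mathbb R^3)$, where $I$ is a countably infinite set of *sites*. Each site $k$ has a *weight* $w_k\in\mathbb Q\setminus\{0\}$ and a *radius* $r_k>0$. These data will be chosen in §5. For $A\subset I$, let $\xi_A$ be the projection of $\xi$ onto the coordinates in $A$. Let $\mathcal H_0$ be the space of finitely supported vectors.

For $y\in\mathbb R^3$, put
$$F_y(t):=\sin(ty_1)\sin(ty_2)\sin(ty_3)\qquad(t\in\mathbb R).$$
The *charge* of $x\in\mathcal H_0$ is the function $\sum_kw_kF_{r_kx_k}$. The cone that we shall study is
$$E_0:=\{x\in\mathcal H_0:\text{ the charge of }x\text{ is identically zero}\}.$$

The plan is as follows. Suppose that $\phi_\sigma$ vanishes on $E_0$. A vector of charge $-wF_y$ can be moved into $E_0$ by filling half of a large block of unused sites. We want to empty the block again. If $\sigma$ has small enough tails, a little charge can be passed out to infinity along a chain of further blocks. This lets us differentiate, approximately, with respect to the proportion of filled sites, and Lemma 2.1 then brings that proportion down to zero. The underlying principle, that characteristic functions respond weakly to perturbations spread over many coordinates, is familiar from Sazonov's theorem [14], though we shall not use that theorem.

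For $A\subset I$ and a function $f$ on $\mathbb R$, let $\mathcal W(A,f)$ be the vector space of functions
$$\xi\mapsto\int e^{i\langle x,\xi\rangle}\,d\mu(x),$$
where $\mu$ is a complex measure carried by the vectors of charge $f$ supported in some finite subset of $A$, the subset depending only on $\mu$. If $\phi_\sigma$ vanishes at all vectors of charge $f$ supported in $A$, then $\sigma$ annihilates $\mathcal W(A,f)$, by Fubini's theorem. As charges add over disjoint supports,
$$\mathcal W(A,f)\cdot\mathcal W(A',f')\subset\mathcal W(A\cup A',f+f')\qquad(A\cap A'=\emptyset).\tag{2}$$

Let $\mathcal W_\sigma(A,f)$ be the space of bounded Borel functions in the $L^1(|\sigma|)$-closure of $\mathcal W(A,f)$. Approximating one factor at a time shows that (2) holds for these spaces too.

We use the rescaled coordinates $\zeta_k:=\xi_k/r_k$, and two kinds of functions of $s\in\mathbb R^3$. First, given $\kappa\in(0,1]$, put
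$$q(s):=\frac13\sum_{j=1}^3(1-e^{-s_j^2}),\qquad b(s):=1-\kappa q(s).$$
Then $\frac16\min(1,|s|^2)\le q(s)\le\min(1,|s|^2)$. The function $b$ is the characteristic function of a probability measure on the union of the three axes, and $F_y=0$ when $y$ is on an axis. Hence $b(\zeta_k)\in\mathcal W(\{k\},0)$. Consequently
$$\Pi_A:=\prod_{k\in A}b(\zeta_k)$$
takes values in $[0,1]$, belongs to $\mathcal W(A,0)$ if $A$ is finite, and belongs to $\mathcal W_\sigma(A,0)$ in general, by bounded convergence.

Second, let $\mathcal G$ be the group of the four diagonal $3\times3$ matrices with diagonal entries $\pm1$ and determinant $1$. Put
$$\chi_y(s):=\frac14\sum_{U\in\mathcal G}e^{i\langle Uy,s\rangle}=\prod_{j=1}^3\cos(y_js_j)-i\prod_{j=1}^3\sin(y_js_j).\tag{3}$$
Since $F_{Uy}=F_y$, we have $\chi_y(\zeta_k)\in\mathcal W(\{k\},w_kF_y)$. Since $\sum_UUy=0$, we have $|\chi_y(s)-1|\le\min(2,|y|^2|s|^2/2)$, and so
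$$|\chi_y-b|\le K(y)\,(1-b),\qquad\text{where }K(y):=13(1+|y|^2)/\kappa.\tag{4}$$

For a set $A$ of $N$ sites, a function $g$ on $\mathbb R^3$ and $0\le l\le N$, define functions of $\xi$ by
$$D_Ag:=\sum_{k\in A}g(\zeta_k)\,\Pi_{A\setminus\{k\}},\qquad u_A^y(l):=\binom Nl^{-1}\sum_{S\subset A,\ |S|=l}\Pi_{A\setminus S}\prod_{k\in S}\chi_y(\zeta_k).$$
Thus $u_A^y(0)=\Pi_A$ and $\Delta u_A^y(0)=N^{-1}D_A(\chi_y-b)$. The purpose of the factors $b$ is to make the next estimates uniform in $\xi$.

**Lemma 4.1.** *Let $A$ be a set of $N$ sites, and write $u:=u_A^y$ and $K:=K(y)$.*

(a) *If $|g|\le C(1-b)$, then $|D_Ag|\le C$.*

(b) *If $l+j\le N$, then $\Delta^ju(l)$ is the average of*
$$\Pi_{A\setminus(S\cup S')}\prod_{k\in S}\chi_y(\zeta_k)\prod_{k\in S'}(\chi_y-b)(\zeta_k)\tag{5}$$
*over all disjoint $S,S'\subset A$ with $|S|=l$ and $|S'|=j$. Moreover, $|\Delta^ju(l)|\le K^j\binom{N-l}{j}^{-1}$.*

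(c) *If $N\ge16$, then $|u(8)-u(0)|\le16K/N$ and $|u(8)-u(0)-8\Delta u(0)|\le224K^2/N^2$.*

*Proof.* For any finite set $A'$ of sites, expanding $\prod_{k\in A'}\bigl((1-b(\zeta_k))+b(\zeta_k)\bigr)$ gives
$$\sum_{S'\subset A',\ |S'|=j}\Pi_{A'\setminus S'}\prod_{k\in S'}(1-b(\zeta_k))\le1.\tag{6}$$
The case $j=1$ proves (a).

Expanding the last product in (5) and averaging, we obtain $\sum_{a=0}^j(-1)^{j-a}\binom ja u(l+a)=\Delta^ju(l)$. To bound this average, fix $S$ and use $|\chi_y|\le1$, (4), and (6) with $A'=A\setminus S$. This proves (b).

If $N\ge16$, then (b) gives $|\Delta u(l)|\le2K/N$ for $l\le7$ and $|\Delta^2u(l)|\le8K^2/N^2$ for $l\le6$. The two expressions in (c) are $\sum_{l=0}^7\Delta u(l)$ and $\sum_{l=0}^6(7-l)\Delta^2u(l)$, so (c) follows. □

Next we remove the part of $\chi_y$ near the origin. Put $\chi_y^0(s):=\sum_{j=1}^3\cos(y_js_j)-2$. This is the Fourier transform of a signed measure on the axes, so $\chi_y^0(\zeta_k)\in\mathcal W(\{k\},0)$.

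**Lemma 4.2.** *Given $y\in\mathbb R^3$ and $\delta>0$, there exist $\rho>0$ and a complex measure $h$ on $\mathbb R^3$, with finite absolute moments of all orders, such that the function $g:=\int\chi_z\,dh(z)$ satisfies*
$$g(s)=0\quad(|s|\le\rho)\qquad\text{and}\qquad|\chi_y-\chi_y^0-g|\le\delta q.$$

*Proof.* Let $\theta:\mathbb R^3\to[0,1]$ be smooth and radial, equal to $1$ for $|s|\le1$ and to $0$ for $|s|\ge2$. Set
$$g(s):=\bigl(\chi_y(s)-\chi_y^0(s)\bigr)\bigl(1-\theta(s/\rho)\bigr).$$
By (3), $\chi_y(s)-\chi^0_y(s)=O(|s|^3)$, so both requirements hold if $\rho$ is small enough. We have $g(s)=\int e^{i\langle z,s\rangle}\,dh(z)$, where $h$ is the sum of a finitely supported measure and a measure with a Schwartz density. As $g$ is $\mathcal G$-invariant, averaging over $\mathcal G$ gives $g=\int\chi_z\,dh(z)$. □

An *$(n,w)$-chain* is a disjoint union $\Gamma=\bigcup_{m\ge1}A_m$, in which the *level* $A_m$ consists of $4^mn$ sites of weight $(-8)^{-m}w$ and radius $R_m$. Thus
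$$\sum_{k\in A_m}|w_k|=2^{-m}n|w|.\tag{7}$$
A complex measure $\sigma$ is *thin on* $\Gamma$ if
$$\liminf_{m\to\infty}\,2^m\,|\sigma|\{\|\xi_{A_m}\|>\rho R_m\}=0\qquad\text{for every }\rho>0.$$
The next lemma is the step that uses this condition.

**Lemma 4.3.** *Given $y\in\mathbb R^3$, $\kappa\in(0,1]$ and $\eta>0$, there is an integer $n\ge4$ with the following property. Let $w\in\mathbb Q\setminus\{0\}$, and assume that:*

- *$\Gamma$ is an $(n,w)$-chain, and $\sigma$ is thin on $\Gamma$;*
- *$A_0$ is a set of $n$ sites of weight $w$, with arbitrary radii, disjoint from $\Gamma$.*

*Then there exists $W\in\mathcal W_\sigma(A_0\cup\Gamma,0)$ such that $|W-\Pi_\Gamma D_{A_0}(\chi_y-b)|\le\eta$ on $\mathcal H$.*

*Proof.* Take $\rho,h,g$ from Lemma 4.2 with $\delta=\kappa\eta/2$. Put
$$K':=\int K(z)\,d|h|(z),\qquad K'':=\int K(z)^2\,d|h|(z),$$
and choose $n\ge4$ with $36K''/n\le\eta/2$. Since $h(\mathbb R^3)=g(0)=0$, we have $g=\int(\chi_z-b)\,dh(z)$, and hence $|g|\le K'(1-b)$.

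For $j\ge0$, let $N_j:=4^jn$, and abbreviate $\Pi_{A_j},D_{A_j},u^z_{A_j}$ to $\Pi_j,D_j,u_j^z$. The weight of one site of $A_j$ cancels that of eight sites of $A_{j+1}$. Therefore, for every $z\in\mathbb R^3$,
$$V_j^z:=u_j^z(1)\,u_{j+1}^z(8)-\Pi_j\Pi_{j+1}\in\mathcal W(A_j\cup A_{j+1},0).$$
Write $u_j^z(1)=\Pi_j+X$ and $u_{j+1}^z(8)=\Pi_{j+1}+Y$, so that $V_j^z=X\Pi_{j+1}+\Pi_jY+XY$. Here $X=N_j^{-1}D_j(\chi_z-b)$. Since $N_{j+1}=4N_j\ge16$, Lemma 4.1 gives
$$\bigl|Y-2N_j^{-1}D_{j+1}(\chi_z-b)\bigr|\le\frac{14K(z)^2}{N_j^2},\qquad|XY|\le\frac{4K(z)^2}{N_j^2}.$$

Now set
$$W_j:=(-2)^jN_j\int V_j^z\,dh(z),\qquad G_j:=(-2)^jD_jg.$$
The measures representing $V_j^z$ have norm at most $2$ and depend measurably on $z$, so $W_j\in\mathcal W(A_j\cup A_{j+1},0)$. The preceding estimates become
$$W_j=G_j\Pi_{j+1}-\Pi_jG_{j+1}+\omega_j,\qquad|\omega_j|\le18K''\,2^{-j}/n.$$

For $0\le j<m$, let $\Pi_{j,m}$ be the product of those $\Pi_l$ with $0\le l\le m$ and $l\ne j,j+1$. By (2), the telescoping sum
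$$\sum_{j<m}W_j\Pi_{j,m}=G_0\Pi_1\cdots\Pi_m-\Pi_0\cdots\Pi_{m-1}G_m+\sum_{j<m}\omega_j\Pi_{j,m}$$
belongs to $\mathcal W(A_0\cup\Gamma,0)$.

Let $m\to\infty$. The first term on the right converges pointwise and boundedly to $\Pi_\Gamma D_0g$. The third converges pointwise and boundedly to a function $\omega$ with $|\omega|\le36K''/n\le\eta/2$. For the second, Lemma 4.1(a) gives $|G_m|\le2^mK'$. Also, $G_m(\xi)=0$ unless $\|\xi_{A_m}\|>\rho R_m$, because $g$ vanishes on the ball of radius $\rho$. As $\sigma$ is thin on $\Gamma$, the second term tends to zero in $L^1(|\sigma|)$ along a subsequence.

Thus $\Pi_\Gamma D_0g+\omega\in\mathcal W_\sigma(A_0\cup\Gamma,0)$. By (2), this space also contains $\Pi_\Gamma D_0(\chi^0_y-b)$. Let $W$ be the sum of these two functions. By Lemma 4.1(a),
$$|W-\Pi_\Gamma D_0(\chi_y-b)|\le|\omega|+|D_0(\chi_y-\chi_y^0-g)|\le\eta.\qquad\square$$

We now attach several chains to one block. Given $w\in\mathbb Q\setminus\{0\}$, $y\in\mathbb R^3$ and $\epsilon\in(0,1)$, make the following choices, in order.

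1. Choose an integer $M\ge1$ with $4|w|/\sqrt M\le\epsilon$. Put $r:=\epsilon/(2M)$ and $\kappa:=\epsilon r^2$.
2. With $K:=K(y)$ as in (4), take $J$ from Lemma 2.1 for $K$ and $\epsilon$.
3. Choose an even integer $\Lambda\ge4J$ with $2|w|J/\Lambda\le\epsilon$.
4. Put $\eta:=J^{-2}\Lambda^{-J}(K+1)^{-J}$, take $n$ from Lemma 4.3 for $y,\kappa,\eta$, and put $N:=\Lambda n$.

A *cell of type $(w,y,\epsilon)$* is a disjoint union $Z=B\cup\Gamma_1\cup\dots\cup\Gamma_J$, where the *core* $B$ consists of $N$ sites of weight $2w/N$ and radius $r$, and each $\Gamma_a$ is an $(n,2w/N)$-chain. By (7) and the choice of $\Lambda$,
$$\sum\bigl\{|w_k|:k\text{ lies in level }m\text{ of a chain of }Z\bigr\}\le2^{-m}\epsilon.\tag{8}$$

**Lemma 4.4.** *Let $Z$ be a cell of type $(w,y,\epsilon)$, and let $\sigma$ be a complex measure with $\|\sigma\|\le1$. Assume that:*

- *$\sigma$ is thin on each of the chains $\Gamma_1,\dots,\Gamma_J$;*
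- *$\sigma$ annihilates $\mathcal W(Z,wF_y)$.*

*Then $|\sigma(\mathcal H)|\le\epsilon+\int\min(1,\epsilon\|\xi\|^2)\,d|\sigma|(\xi)$.*

*Proof.* We use the value of $\kappa$ belonging to $Z$. Put
$$v(l):=\int u_B^y(l)\,\Pi_{Z\setminus B}\,d\sigma\qquad(0\le l\le N).$$
By Lemma 4.1(b), $v$ satisfies the first hypothesis of Lemma 2.1. We check the second.

Fix $0\le j\le J$. Choose disjoint subsets $S,B_1,\dots,B_j$ of $B$ with $|S|=N/2$ and $|B_a|=n$, which is possible since $Jn\le N/4$. For $a\le j$, let $W^{(a)}$ be the function given by Lemma 4.3 for the chain $\Gamma_a$ and the set $A_0=B_a$. Let $Z'$ be the complement in $Z$ of $S\cup\bigcup_{a\le j}(B_a\cup\Gamma_a)$. The weights in $S$ add up to $w$, so by (2),
$$\Pi_{Z'}\,W^{(1)}\cdots W^{(j)}\prod_{k\in S}\chi_y(\zeta_k)\in\mathcal W_\sigma(Z,wF_y).$$
This function therefore has integral zero. Replace each $W^{(a)}$ by $\Pi_{\Gamma_a}D_{B_a}(\chi_y-b)$, which differs from it by at most $\eta\le1$ and has modulus at most $K$. We obtain
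$$\Bigl|\int\Pi_{Z\setminus(S\cup B_1\cup\dots\cup B_j)}\prod_{k\in S}\chi_y(\zeta_k)\prod_{a=1}^jD_{B_a}(\chi_y-b)\,d\sigma\Bigr|\le J(K+1)^J\eta.$$

The integrand is $\Pi_{Z\setminus B}$ times a sum of $n^j$ terms of the form (5), with $A=B$, one for each set $S'$ consisting of one site from each $B_a$. If $(S,B_1,\dots,B_j)$ and then $S'$ are chosen uniformly at random, the law of $(S,S')$ is invariant under permutations of $B$, and hence uniform. Averaging and using Lemma 4.1(b), we get
$$|n^j\Delta^jv(N/2)|\le J(K+1)^J\eta.$$
Since $N=\Lambda n$, the choice of $\eta$ gives $|N^j\Delta^jv(N/2)|\le1/J$.

Lemma 2.1 now shows that $|\int\Pi_Z\,d\sigma|=|v(0)|\le\epsilon$. All radii in $Z$ are at least $r$, so
$$1-\Pi_Z\le\kappa\sum_{k\in Z}|\zeta_k|^2\le\epsilon\|\xi\|^2.$$
As also $0\le1-\Pi_Z\le1$, the result follows. □

## 5. Uniqueness and non-uniqueness on the cone

We can now specify the sites. Let $(w^{(p)},y^{(p)})_{p\ge1}$ be a sequence in $(\mathbb Q\setminus\{0\})\times\mathbb Q^3$ in which every element of this set occurs infinitely often, and let $\epsilon_p:=2^{-p}$. Take $I$ to be the disjoint union of cells $Z_p$ of type $(w^{(p)},y^{(p)},\epsilon_p)$. All the weights are then non-zero rationals, as required. In this section, a chain means one of those used to form the cells.

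**Proposition 5.1.** *Let $\sigma$ be a complex measure on $\mathcal H$ that is thin on every chain. If $\phi_\sigma=0$ on $E_0$, then $\sigma=0$.*

*Proof.* We may suppose that $\|\sigma\|\le1$. Call a function $f$ *good* if $\phi_\sigma$ vanishes at every $x\in\mathcal H_0$ of charge $f$. By hypothesis, $0$ is good. We claim that, if $f$ is good, then so is $f-wF_y$, for all $w\in\mathbb Q\setminus\{0\}$ and $y\in\mathbb Q^3$.

Let $x\in\mathcal H_0$ have charge $f-wF_y$. For infinitely many $p$, the cell $Z_p$ has type $(w,y,\epsilon_p)$ and is disjoint from the support of $x$. For these $p$, the measure $e^{i\langle x,\xi\rangle}d\sigma(\xi)$ annihilates $\mathcal W(Z_p,wF_y)$, because $f$ is good. Its variation is $|\sigma|$, so Lemma 4.4 gives
$$|\phi_\sigma(x)|\le\epsilon_p+\int\min(1,\epsilon_p\|\xi\|^2)\,d|\sigma|(\xi).$$
Letting $p\to\infty$ proves the claim.

By induction, $\phi_\sigma(x)=0$ for every $x\in\mathcal H_0$ such that $r_kx_k\in\mathbb Q^3$ for all $k$. These vectors are dense in $\mathcal H$, so $\phi_\sigma=0$ and $\sigma=0$. □

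In the other direction, we want a non-zero measure whose characteristic function vanishes on $E_0$. The difficulty is that the weights in the cores are not summable. We overcome it with a binomial smoothing estimate, of the kind used to prove zero–two laws for Markov operators.

Fix a site $k_0$ in a core, and let $e$ be the unit vector with entry $(1,0,0)$ at $k_0$.

**Proposition 5.2.** *There is a non-zero finite signed measure $\nu$ on $\mathcal H$ such that:*

- *$\nu$ changes sign under $\xi\mapsto-\xi$;*
- *$\phi_\nu=0$ on $E_0\cup e^\perp$;*
- *$|\nu|\{\|\xi\|>4R_m\}\le4\cdot2^{-m}$ for all $m\ge1$.*

*Proof.* Let $\alpha_k^+$ be the uniform distribution on the four points $r_kU(1,1,1)$, $U\in\mathcal G$, in the copy of $\mathbb R^3$ at site $k$. Let $\alpha_k^-$ be its reflection in the origin. Both are carried by the ball of radius $2r_k$, and by (3),
$$\phi_{\alpha_k^+}(x)-\phi_{\alpha_k^-}(x)=-2iF_{r_kx_k}(1).\tag{9}$$

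Consider one cell $Z_p$, with core $B$ and parameters $w,M,r$. Let $\beta^\pm$ be the average of $\alpha_k^\pm$ over $k\in B$, and put
$$\gamma_p:=\Bigl(\frac{\beta^++\beta^-}2\Bigr)^{*M}.$$
This is a symmetric probability measure carried by the ball of radius $2Mr=\epsilon_p$. By the binomial theorem,
$$(\beta^+-\beta^-)*\gamma_p=2^{-M}\sum_{j=0}^{M+1}\Bigl[\binom M{j-1}-\binom Mj\Bigr](\beta^+)^{*j}*(\beta^-)^{*(M+1-j)}.$$
The binomial coefficients being unimodal, this measure has norm at most $2^{1-M}\binom M{\lfloor M/2\rfloor}\le2/\sqrt M$. Since $\sum_{k\in B}w_k(\alpha_k^+-\alpha_k^-)=2w(\beta^+-\beta^-)$, it follows that
$$\Bigl\|\sum_{k\in B}w_k(\alpha_k^+-\alpha_k^-)*\gamma_p\Bigr\|\le\frac{4|w|}{\sqrt M}\le\epsilon_p.\tag{10}$$

As $\sum_p\epsilon_p=1$, a series of independent random vectors with laws $\gamma_p$ converges absolutely. The law $\gamma$ of its sum is symmetric and is carried by the unit ball. Each $\gamma_p$ is a convolution factor of $\gamma$, so (10) also holds with $\gamma$ in place of $\gamma_p$. Define
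$$\nu_0:=\sum_{p\ge1}\Bigl(\sum_{k\in Z_p}w_k(\alpha_k^+-\alpha_k^-)\Bigr)*\gamma,\qquad\nu:=\nu_0*\bigl(\delta_0-\tfrac12\delta_e-\tfrac12\delta_{-e}\bigr).$$
By (8) and (10), the $p$-th term of the series has norm at most $3\epsilon_p$. So $\nu$ is a finite signed measure, and it clearly changes sign under reflection.

We have $\phi_\nu(x)=(1-\cos\langle x,e\rangle)\phi_{\nu_0}(x)$, which vanishes on $e^\perp$. For $x\in\mathcal H_0$, (9) gives
$$\phi_\nu(x)=-2i\,(1-\cos\langle x,e\rangle)\,\phi_\gamma(x)\sum_kw_kF_{r_kx_k}(1).$$
This vanishes on $E_0$. It does not vanish if $x$ has the single non-zero entry $(t,t,t)$ at $k_0$, with $t>0$ small. Thus $\nu\ne0$.

Finally, the contributions to $\nu$ of the cores and of the first $m$ levels of all the chains are carried by the ball of radius $2R_m+2\le4R_m$. By (8), the remaining contributions have total norm at most
$$4\sum_{p\ge1}\sum_{j>m}2^{-j}\epsilon_p=4\cdot2^{-m}.\qquad\square$$

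*Proof of Theorem 3.2.* As in [5, Theorem 3.5], we obtain $P$ and $Q$ from a Jordan decomposition. The positive and negative parts of $\nu$ are reflections of each other, so
$$P:=\nu^+/\|\nu^+\|\qquad\text{and}\qquad Q:=\nu^-/\|\nu^+\|$$
are mutually singular probability measures, interchanged by reflection. Proposition 5.2 gives (a), and shows that $\mathcal E(P,Q)\supset E_0\cup e^\perp$.

Let $P',Q'$ be as in (b), and put $\sigma:=P'-Q'$. Then $\sigma\ne0$ and $\phi_\sigma=0$ on $E_0$. By Proposition 5.1, there are a chain $\bigcup_mA_m$ and a number $\rho>0$ such that
$$\liminf_{m\to\infty}\,2^m\,|\sigma|\{\|\xi_{A_m}\|>\rho R_m\}>0.$$
Let $L_m$ be the space of vectors supported in $A_m$. These spaces are finite-dimensional and pairwise orthogonal. Since $k_0$ lies in a core, $L_m\subset e^\perp\subset\mathcal E(P',Q')$, and so $P'_{L_m}=Q'_{L_m}$. As $|\sigma|\le P'+Q'$, we conclude that
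$$|\sigma|\{\|\xi_{A_m}\|>\rho R_m\}\le2P'\{\|\pi_{L_m}\xi\|>\rho R_m\}.$$
This proves (1) for a sufficiently small $c>0$. □

## 6. Application: Tests based on a restricted set of directions

Let $X_1,X_2,\dots$ be independent random elements of $\mathcal H$ with common law $Q$, and consider the null hypothesis $Q=P_0$. For $h\in\mathcal H$, write
$$\mathrm{KS}_n(h):=\sup_{t\in\mathbb R}\Bigl|\frac1n\#\{l\le n:\langle X_l,h\rangle\le t\}-P_0\{\langle\xi,h\rangle\le t\}\Bigr|.$$
Cuesta-Albertos, Fraiman and Ransford [6] proposed using this statistic with a gaussian random direction $h$. Suppose instead that the available directions form a fixed sequence $(h_j)_{j\ge1}$, and that we reject when
$$\overline{\mathrm{KS}}_n:=\sum_{j\ge1}2^{-j}\,\mathrm{KS}_n(h_j)>n^{-1/4}.$$
In $\mathbb R^d$, directions that make this test consistent for all compactly supported null hypotheses do so for all Carleman null hypotheses. In $\mathcal H$, consistency for one tail class gives no guarantee for any larger one.

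**Theorem 6.1.** *Let $\mathcal C\not\subset\mathcal D$ be tail classes on $\mathcal H$. Then there is a sequence of unit vectors $(h_j)$ such that:*

(a) *if $P_0$ belongs to $\mathcal D$ or is gaussian, then the probability of rejection tends to $0$ when $Q=P_0$, and tends to $1$ for every $Q\ne P_0$;*

(b) *there are mutually singular $P_0,Q\in\mathcal C$ for which each $\mathrm{KS}_n(h_j)$ has exactly its null distribution, and the probability of rejection tends to $0$.*

*Proof.* Apply Theorem 3.1 with $P_*\in\mathcal C\setminus\mathcal D$. Let $E$ be the cone on which the resulting measures agree, and let $(h_j)$ be a dense sequence in the set of unit vectors of $E$. For arbitrary $P_0,Q$, put
$$d:=\sum_{j\ge1}2^{-j}\sup_t\bigl|Q\{\langle\xi,h_j\rangle\le t\}-P_0\{\langle\xi,h_j\rangle\le t\}\bigr|.$$
Since $\mathcal E(P_0,Q)$ is a closed cone, $d=0$ if and only if $E\subset\mathcal E(P_0,Q)$.

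By the Dvoretzky–Kiefer–Wolfowitz inequality [12], the uniform distance between a distribution function and its empirical version, based on $n$ independent observations, exceeds $t$ with probability at most $2e^{-2nt^2}$. Integrating this bound and using the triangle inequality, we get
$$\mathbb E\,|\overline{\mathrm{KS}}_n-d|\le2/\sqrt n.$$
So the probability of rejection tends to $0$ if $d=0$, and to $1$ if $d>0$. Part (a) now follows from Theorem 3.1(b). For part (b), take $P_0,Q$ to be the two measures given by that theorem. □

The test above uses infinitely many directions, and we leave open the corresponding question for a single random direction. Given tail classes $\mathcal C\not\subset\mathcal D$ satisfying the Carleman condition, is there a probability measure $\mu$ on $\mathcal H$ such that $\mu(\mathcal E(P,Q))=0$ for all distinct $P,Q\in\mathcal D$, but not for all distinct $P,Q\in\mathcal C$?

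## References

[1] Bélisle, C., Massé, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* **25**, 767–786.

[2] Cholaquidis, A. (2026). Sharp stability for restricted Cramér–Wold projections. Preprint, arXiv:2612.32456.

[3] Cholaquidis, A. and Hernández-Banadik, M. (2026). Weak convergence from projections along a positive-measure set of directions. Preprint, arXiv:2604.10310.

[4] Cramér, H. and Wold, H. (1936). Some theorems on distribution functions. *J. London Math. Soc.* **11**, 290–294.

[5] Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* **20**, 201–209.

[6] Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2006). Random projections and goodness-of-fit tests in infinite-dimensional spaces. *Bull. Braz. Math. Soc.* **37**, 477–501.

[7] Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. *J. Multivariate Anal.* **100**, 753–766.

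[8] Fraiman, R., Moreno, L. and Ransford, T. (2022). A Cramér–Wold theorem for elliptical distributions. arXiv:2206.13612.

[9] Gilbert, W. M. (1955). Projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **6**, 195–198.

[10] Gröchenig, K. and Jaming, P. (2016). The Cramér–Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738.

[11] Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. *J. Approx. Theory* **75**, 295–311.

[12] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

[13] Rényi, A. (1952). On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **3**, 131–142.

[14] Sazonov, V. V. (1958). A remark on characteristic functionals. *Theory Probab. Appl.* **3**, 188–192.

[15] Sun, X. and Cheney, E. W. (1992). The fundamentality of sets of ridge functions. *Aequationes Math.* **44**, 226–235.

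[16] Vostrecov, B. A. and Kreines, M. A. (1961). Approximation of continuous functions by superpositions of plane waves. *Soviet Math. Dokl.* **2**, 1326–1329.
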